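# The Disclosure Trade-off in Pricing Influential Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The provider of an online social network (OSN) can post prices for its influencers so that advertisers may choose seeds without seeing the network. Each advertiser, however, is willing to hire only some of the influencers, and this shortlist is her own secret. How much must the two sides reveal before she can select good seeds?

In this paper, we determine the worst-case answer up to lower-order factors. Consider $n_c$ candidates, budgets of up to $k$ seeds, and an advertiser who reveals $a$ bits, where $k/a\to\infty$. Under the Independent Cascade model, we prove that the provider must reveal $n_c(k/a)^{1-o(1)}$ bits of information about the network. This holds for any form of prices and any number of rounds, even if the advertiser accepts a loss factor of $(k/a)^{o(1)}$. Conversely, we give a polynomial-time re-pricing protocol with ratio $1-1/e-\varepsilon$ and $O(\log\log k)$ rounds. For fixed $\varepsilon$, the two sides send $a$ and $n_ck/a$ bits in expectation, up to factors polylogarithmic in the network size.

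## 1. INTRODUCTION

In influencer marketing, the provider knows the network while the advertiser makes the purchase. Zhu, Tang and Tang [21] proposed to connect them through a price profile. The provider posts one number per candidate, chosen so that the total price of a uniformly random seed set is close to its influence spread in mean square. The aim is that advertisers can select seeds from the prices alone, so that the network stays private.

An advertiser does not buy a random set, however. She first excludes candidates for reasons of brand, topic or contract, and then looks for the best seeds among the rest. The value of a node depends on which other nodes remain, and the provider does not know this. Either party can remove the difficulty by handing its entire input to the other.

In this paper, we ask how much less would suffice. We allow arbitrary mechanisms, including bundle prices, sketches and repeated negotiation. Our contributions are as follows.

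- **A lower bound for every mechanism (Theorem 1).** On suitable Independent Cascade networks, if the advertiser reveals at most $a$ bits and loses a factor of at most $(k/a)^{o(1)}$, then the provider reveals $(k/a)^{1-o(1)}$ bits *per candidate*. When the loss factor is constant, the provider reveals a constant fraction of the entropy of the network. The networks can be chosen to have bounded degree, or to have the propagation probabilities used in the experiments of [21].
- **A limit on posted prices (Corollary 1).** In the worst case, every static price list with at most $\sqrt{k}$ bits per candidate loses a factor $k^{\Omega(1)}$, however the advertiser uses it.
- **A matching protocol (Theorem 2).** For every $1\le a\le k$ and fixed $\varepsilon$, a $(1-1/e-\varepsilon)$-approximation is obtained in $O(\log\log k)$ rounds, with $\tilde O(a)$ expected bits from the advertiser and $\tilde O(n_ck/a)$ from the provider.

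Thus, up to lower-order factors, the product of the two disclosures is $n_ck$ throughout the range $a\le k^{1-\Omega(1)}$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the lower bound. Section 5 develops the protocol, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [13] formulated influence maximization, and Borgs et al. [7] introduced reverse reachable sets for solving it. Zhu et al. [21, 22] derived and estimated least-squares prices, but did not bound the quality of seeds selected from those prices. Seeding with costly [10] or differentially private [16] network information has been studied without private shortlists.

Influence spread is a coverage function, and much is known about summarizing such functions. Small per-node sketches estimate the coverage of any one fixed set [9]. A summary of size $\tilde O(n_c)$ suffices for maximum coverage when all candidates are available [5, 17]. Answering all value queries with small error requires about quadratic space [4, 8, 15]. Those lower bounds do not cover our advertiser, who needs just one seed set, tolerates a large loss, and may talk back. Antonellis et al. [2] considered queries that restrict the elements to be covered, whereas a shortlist restricts the sets that may be used.

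Our lower bound uses the *matching-contractors* of Assadi et al. [3], who introduced them for one-way load balancing; see also [12]. Their construction on $N$ vertices has $N^{1+\Omega(\eta^2)}$ edges at contraction $N^{1/4-O(\eta)}$. We need nearly quadratic density. Lemma 3 obtains it from the sphere method of Behrend [6] and Ruzsa and Szemerédi [20], combined with concentration on a grid as in Alon et al. [1]. Charging the two parties separately, and hiding one index in each of many groups, are ideas from asymmetric communication complexity [18, 19].

Our protocol builds on element sampling [5, 17] and on the sample-and-prune method of Kumar et al. [14]. Having both parties sample gives a square-root recurrence, reminiscent of parallel greedy algorithms for independent sets [11].

## 3. PRELIMINARIES

### 3.1 Influence Spread

Let $G$ be a directed network with $n$ nodes, and let $C$ be a set of $n_c$ candidate nodes. In the Independent Cascade (IC) model, each edge is live independently with its own probability. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. In the *weighted cascade* setting, each edge into $v$ has probability $1/\mathrm{indeg}(v)$.

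A random reverse reachable (RR) set consists of the nodes that reach a uniformly random node along live edges.

**LEMMA 1 ([7]).** *A random RR set $R$ satisfies $\sigma(S)=n\Pr[S\cap R\ne\emptyset]$ for every $S$.*

### 3.2 Pricing Protocols

**DEFINITION 1.** The provider holds $G$, and the advertiser holds a nonempty shortlist $T\subseteq C$. Both know $n$, $C$ and a budget $k_0\le k$. They exchange messages using public and private coins. The advertiser then privately outputs $S\subseteq T$ with $|S|\le k_0$. Let $\mathrm{OPT}$ be the largest spread of such a set. The protocol is *$\alpha$-approximate* if $\mathbb E[\sigma(S)]\ge \mathrm{OPT}/\alpha$ on every input.

The transcript $\Pi$ consists of the messages and the public coins. For independent random inputs, the advertiser's disclosure is the mutual information $I(T;\Pi)$, and the provider's is $I(G;\Pi)$. A static price list is a protocol in which only the provider speaks.

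We use two standard facts about protocols with independent inputs. First, each party's disclosure is at most the expected number of bits it sends. Second, given $\Pi$, the input and private coins of one party remain independent of those of the other. The latter is called the *rectangle property*.

Let $D(\cdot\|\cdot)$ denote relative entropy in nats.

**LEMMA 2.** *If $f$ is a sum of indicators that are independent under $\mu$, then every distribution $\nu$ satisfies*
$$\mathbb E_\nu f\le D(\nu\|\mu)+2\,\mathbb E_\mu f .$$

PROOF. The Gibbs variational inequality gives $\mathbb E_\nu f\le D(\nu\|\mu)+\ln\mathbb E_\mu e^f$. By independence, $\ln\mathbb E_\mu e^f\le(e-1)\mathbb E_\mu f$. □

## 4. HIDDEN OVERLAPS & DISCLOSURE LOWER BOUND

In this section, we construct networks in which a candidate has many links, but only one of them matters for a given shortlist. The provider cannot tell which link that is without learning about the shortlist.

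### 4.1 Overlap Structure

**LEMMA 3.** *Let $q\ge2$ and $d\ge1$ be integers. There is a bipartite graph $H$ with sides $L$ and $X$, where $|L|=(2q)^d$ and $|X|=q^d$, that has the following properties.*

1. *Its edges are partitioned into matchings $M_z$, $z\in Z$, each of size $t=\lceil q^d/2\rceil$.*
2. *The number $s=|Z|$ of matchings satisfies $q^d/(dq^25^d)\le s\le q^d$.*
3. *Let $L_z$ be the set of left endpoints of $M_z$. All edges outside $M_z$ that leave $L_z$ end in a set of size at most $q^d e^{-d/(2q^4)}$.*

PROOF. Let $X=\{0,\dots,q-1\}^d$, and let $L$ be a disjoint copy of $\{-q,\dots,q-1\}^d$.

Squared norms on $X$ take at most $dq^2$ values, so some $q^d/(dq^2)$ or more points have equal norm. The number of integer vectors of squared norm at most $d$ is at most
$$e^d\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^d<5^d .$$
Greedy selection therefore gives a set $Z\subseteq X$ of the required size whose points have equal norm and pairwise squared distances greater than $d$.

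Let $\bar x$ be the center of $X$, and fix $z\in Z$. By reflection in $\bar x$, at least $t$ points $x\in X$ satisfy $\langle z,x-\bar x\rangle\le0$. Choose $t$ of them, and let $M_z$ consist of the corresponding edges $(x-z,x)$. An edge determines $z$, so these matchings are disjoint.

An edge of $M_v$, $v\ne z$, that leaves $x-z\in L_z$ ends at $x'=x-z+v$. Since $\|v\|=\|z\|$,
$$\langle z,x'-\bar x\rangle=\langle z,x-\bar x\rangle-\tfrac12\|z-v\|^2<-\tfrac d2 .$$
For a uniform point $x'\in X$, the left side is a sum of $d$ independent centered variables, each with range of length at most $q^2$. By Hoeffding's inequality, it is below $-d/2$ with probability at most $e^{-d/(2q^4)}$. □

### 4.2 From Overlaps to Networks

Consider any subgraph of a disjoint union of copies of $H$, and regard its left vertices as candidates. Let $N(S)$ be the set of neighbors of $S$ in this subgraph.

**LEMMA 4.** *For $0<\rho\le1$, the subgraph can be converted into an IC network such that every candidate set $S$ satisfies*
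$$w|N(S)|\le\sigma(S)\le w\big(12|N(S)|+\rho|S|\big). \tag{1}$$
*Neither $w>0$ nor the node set depends on the subgraph. The number of nodes grows by a factor polynomial in $s/\rho$. The network can be taken in any one of these classes:*

1. *acyclic networks of depth two with all probabilities equal to 1;*
2. *networks with in-degrees and out-degrees at most two and all probabilities equal to 1;*
3. *weighted cascade networks.*

PROOF. For class 1, direct the edges from left to right and give each right vertex $w-1$ followers, where $w=\lceil1/\rho\rceil$. Then $\sigma(S)=|S|+w|N(S)|$.

For class 2, number the matchings $1,\dots,s$ and let $w=\lceil(s+1)/\rho\rceil$. Attach a path $c\to c_1\to\dots\to c_s$ to each candidate $c$. Replace each right vertex $x$ by a path $x_1\to\dots\to x_s$ that continues through $w$ more nodes. Represent an edge $(c,x)\in M_z$ of the subgraph by $c_z\to x_z$. Then
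$$w|N(S)|\le\sigma(S)\le(s+1)|S|+(s+w)|N(S)|,$$
which implies (1).

For class 3, let $F=s+1$, $W=F^3$ and $f=2F(F+1)\lceil1/\rho\rceil$. Replace each right vertex $x$ by layers $0,\dots,F$ of $W$ nodes, with all edges from each layer to the next. Give each node in the last layer $f$ followers of its own. Split layer 0 into $F$ equal parts, and represent $(c,x)\in M_z$ by edges from $c$ to every node of part $z$. Edges between layers then have probability $1/W$, and all other edges have probability 1.

If $x\notin N(S)$, none of these nodes is activated. Otherwise, let $\mu_j$ be the expected active fraction of layer $j$. Given an active fraction $y$ in one layer, the nodes of the next layer are active independently with probability $\psi(y)=1-(1-1/W)^{Wy}$. The Bonferroni inequalities give
$$y-\frac{y^2}{2}\le\psi(y)\le y-\frac{y^2}{3}+\frac{y}{3W}.$$

The right side is concave and increasing on $[0,1]$, and it is at most $y-y^2/4$ when $y\ge4/W$. Jensen's inequality and induction yield $\mu_j\le4/(j+4)$ for $j\le F$. In particular, $\mu_F\le4/F$.

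For a lower bound, monotonicity lets us assume that exactly one part of layer 0 is active. Then $\mu_0=1/F$, and $\mu_j\le1/F$ because $\psi(y)\le y$. Since $\psi$ is 1-Lipschitz on multiples of $1/W$, the variance of the active fraction grows by at most $1/(4W)$ per layer. It therefore never exceeds $1/(4F^2)$. Hence $\mu_{j+1}\ge\mu_j-5/(8F^2)$, and so $\mu_F\ge3/(8F)$.

Each $x\in N(S)$ thus contributes at least $w:=3fW/(8F)$ to the spread, and at most $(F+1)W+4fW/F\le12w$. The seeds themselves contribute $|S|\le w\rho|S|$. □

### 4.3 Disclosure Lower Bound

**THEOREM 1.** *There is an absolute constant $r_0$ such that the following holds. Let $\alpha\ge2$, and let $n_c\ge k\ge a\ge1$ be integers with*
$$r:=\frac{\ln(k/a)}{\ln\alpha}\ge r_0 .$$
*There are a budget $k_0\le k$, a random IC network $G$ with $n_c$ candidates, and an independent random shortlist $T$, such that every $\alpha$-approximate protocol with $I(T;\Pi)\le a$ bits has*
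$$I(G;\Pi)\ \ge\ n_c\,(k/a)^{\,1-23/\ln r}\ \text{ bits}. \tag{2}$$
*Moreover, $I(G;\Pi)$ is at least a $(960\alpha)^{-3}$ fraction of the entropy of $G$.*

*The network can be taken from any one class of Lemma 4, with $n$ polynomial in $n_c$. In class 1, one can take $n\le2n_c$.*

PROOF. We work in nats. This suffices, since it weakens the hypothesis and strengthens the conclusion.

**Parameters.** Let $\kappa=k/a=\alpha^r$ and $\kappa'=\kappa/(1920\alpha)\ge\kappa\alpha^{-12}$. Apply Lemma 3 with
$$q=\lfloor r^{1/6}\rfloor,\qquad d=\lfloor\ln\kappa'/\ln(2q)\rfloor .$$
For $r_0$ large enough, $d\ge2r^{5/6}\ln\alpha$. Consequently $d/(2q^4)\ge23\ln\alpha$ and $t\ge\alpha^{22}$. Define
$$\ell=\Big\lfloor\frac{t}{480\alpha}\Big\rfloor,\qquad \rho=\frac{\ell}{t},\qquad g=\Big\lceil\frac a\rho\Big\rceil,\qquad h=\Big\lfloor\frac{n_c}{g(2q)^d}\Big\rfloor,\qquad k_0=g\ell .$$
Then
$$\alpha^{-11}\le\frac1{960\alpha}\le\rho\le\frac1{480\alpha}.$$
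Since $\rho\ell=\rho^2t\ge t\alpha^{-22}$, we obtain
$$\rho\ell\ge1\qquad\text{and}\qquad \rho\ell\ge q^de^{-d/(2q^4)}. \tag{3}$$
Also, $g(2q)^d\le1920\alpha a\kappa'=k$. Hence $k_0\le k$ and $h\ge1$.

**Inputs.** Form $g$ groups, each consisting of $h$ disjoint copies of $H$. Add isolated candidates to reach $n_c$. Keep each of the $m=ghst$ edges independently with probability $\rho$, and let $Y$ be the vector of these choices. Lemma 4 turns the kept subgraph into $G$. In class 1 we have $n\le2n_c$, because $\lceil1/\rho\rceil\le2^d$.

Each group contains $hs$ matchings. Write $Y_{j,u}$ for the part of $Y$ belonging to matching $u$ of group $j$. In each group $j$, choose a matching $U_j$ independently and uniformly, and let $U=(U_1,\dots,U_g)$. The shortlist $T$ consists of the left endpoints of the chosen matchings, whether or not their edges were kept.

The protocol sees $Y$ and $U$ only through $G$ and $T$. Therefore $I(Y;\Pi)=I(G;\Pi)$ and $I(U;\Pi)=I(T;\Pi)$.

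**A good seed set finds many kept edges.** Call a node of $T$ a *hit* if its edge in the chosen matching was kept. The number $B_j$ of hits in group $j$ is binomial with mean $\ell$ and variance at most $\ell$. Thus
$$\mathbb E\min(B_j,\ell)=\ell-\tfrac12\mathbb E|B_j-\ell|\ge\ell-\tfrac12\sqrt\ell\ge\ell/2 .$$
Buying up to $\ell$ hits in each group and applying (1) gives $\mathbb E[\mathrm{OPT}]\ge wg\ell/2$.

Let $\Gamma$ be the number of hits in the output $S$. By Lemma 3 and (3), $|N(S)|\le\Gamma+\rho g\ell$. The approximation guarantee and (1) now imply
$$240\rho g\ell\le\frac{g\ell}{2\alpha}\le12\,\mathbb E[\Gamma]+13\rho g\ell .$$
Therefore,
$$\mathbb E[\Gamma]\ge18\rho g\ell. \tag{4}$$

**The transcript must expose many chosen matchings.** Let $D_{j,u}$ be the relative entropy of the law of $Y_{j,u}$ given $\Pi$ with respect to its prior law. It is a function of $\Pi$. Relative entropy with respect to a product measure is superadditive, so
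$$\mathbb E\sum_{j,u}D_{j,u}\le I(Y;\Pi). \tag{5}$$
Call $(j,u)$ *exposed* if $D_{j,u}>\rho\ell$. Let $\Xi$ be the number of groups $j$ for which $(j,U_j)$ is exposed.

Condition on $\Pi$, $U$ and the advertiser's coins. This fixes $S$. By the rectangle property, the law of $Y$ is still its law given $\Pi$ alone. Let $S_j$ be the part of $S$ in group $j$. If $(j,U_j)$ is not exposed, Lemma 2 bounds the conditional expected number of hits in $S_j$ by $\rho\ell+2\rho|S_j|$. Such groups contribute at most $3\rho g\ell$ in total.

Every other group contributes at most
$$B_j\le2\ell+\frac{(B_j-\ell)^2}{4\ell}.$$
The last term has unconditional expectation at most $1/4\le\rho\ell$. Hence
$$\mathbb E[\Gamma]\le4\rho g\ell+2\ell\,\mathbb E[\Xi].$$
Together with (4), this yields
$$\mathbb E[\Xi]\ge7\rho g. \tag{6}$$

**The provider cannot target those matchings.** Given $\Pi$, the exposed pairs are fixed, and there are at most $\sum_{j,u}D_{j,u}/(\rho\ell)$ of them. Under the prior law of $U$, the count $\Xi$ is a sum of independent indicators. Its mean is the number of exposed pairs divided by $hs$. Apply Lemma 2 to the law of $U$ given $\Pi$, average over $\Pi$, and use (5):
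$$\mathbb E[\Xi]\le I(U;\Pi)+\frac{2\,I(Y;\Pi)}{\rho\ell hs}.$$
Since $I(U;\Pi)\le a\le\rho g$, inequality (6) gives
$$I(G;\Pi)\ge3\rho^2\ell ghs=3\rho^3m. \tag{7}$$
The entropy of $G$ is at most $m$ bits, so (7) proves the claim about entropy.

**Counting the edges.** We have $gh\ge n_c/(2(2q)^d)$ and $(2q)^d\ge\kappa'/(2q)$. Also, $8dq^3\le8d^2\le2^d$. Therefore,
$$m\ge\frac{n_c(2q)^d}{4dq^2\,20^d}\ge\frac{n_c\kappa'}{40^d}.$$
Since $2q\ge r^{1/6}$, we have $40^d\le\kappa^{6\ln40/\ln r}\le\kappa^{22.2/\ln r}$. Finally, $\rho^3\kappa'\ge\kappa\alpha^{-45}=\kappa^{1-45/r}$. Substituting in (7) gives (2) for large $r_0$. □

If $\alpha=(k/a)^{o(1)}$, then $r\to\infty$, and (2) reads $n_c(k/a)^{1-o(1)}$.

**COROLLARY 1.** *For IC networks and budgets up to $k\le n_c$, a static price list that is $k^{o(1)}$-approximate needs $n_ck^{1-o(1)}$ bits in the worst case. Moreover, there is a constant $c>0$ such that, for large $k$, no static list of at most $n_c\sqrt k$ bits is $k^c$-approximate.*

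PROOF. A static list has $I(T;\Pi)=0$, so Theorem 1 applies with $a=1$. For the second claim, fix $r\ge r_0$ with $23/\ln r<1/2$ and take $c=1/r$. □

**Discussion on Privacy.** Theorem 1 does not affect the least-squares optimality proved in [21]. It shows that posted prices cannot in general both guide seed selection and conceal the network. Because the bound is on mutual information, it also applies to real-valued prices and to prices with added noise.

The theorem is a worst-case, asymptotic statement, and its constants are too large to give a numerical bound for any particular dataset. Cryptography may hide the revealed information from a computationally bounded observer, although the bound on communication still applies.

## 5. SEED SELECTION BY RE-PRICING

In this section, we attain the trade-off of Theorem 1. The parties first agree on at most $a$ seeds, after which every shortlisted node has a small marginal value. The provider can then describe all nodes of small marginal value in few bits.

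### 5.1 Marginal Prices

Fix $0<\varepsilon\le1/2$ and a sufficiently large absolute constant $\gamma$. Let
$$\lambda=\lceil4\gamma\ln(n/\varepsilon)\rceil,\qquad K=\lceil192k_0\lambda/\varepsilon^2\rceil,\qquad \tau=\frac{K}{\min(a,\varepsilon k_0)} .$$
The notation $\tilde O$ hides factors polynomial in $\log(n/\varepsilon)$.

Given $\theta$ independent RR sets, let $\Lambda(S)$ be the number of them that meet $S$. The parties maintain a common seed set $S_0\subseteq T$. The *price* of candidate $i$ is
$$p_i=\Lambda(S_0\cup\{i\})-\Lambda(S_0).$$
The *record* of $i$ lists the indices of the $p_i$ RR sets that contain $i$ and miss $S_0$. A node is *expensive* if it belongs to $T$ and $p_i>\tau$. It has *level* $j$ if $2^j\tau<p_i\le2^{j+1}\tau$.

To *extend $S_0$ from $A\subseteq T$*, we repeatedly add a node of $A$ with the largest current price, as long as that price exceeds $\tau$. We abort if an addition would make $\Lambda(S_0)>K$. Thus, at all times,
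$$|S_0|\le K/\tau=\min(a,\varepsilon k_0). \tag{8}$$

### 5.2 Re-pricing Algorithm

**Algorithm 1: Re-pricing with $\theta$ RR sets**

1. The provider draws $\theta$ RR sets, sets $S_0=\emptyset$ and posts all prices. The advertiser aborts if $p_i>K$ for some $i\in T$.
2. Repeat $\lceil\log_2\log_2(2a)\rceil+1$ times:
   - (a) The provider samples each $i\in C$ with $p_i>\tau$ independently with probability $\min(1,\lambda\tau/p_i)$. It sends the sampled nodes and their records.
   - (b) Let $t_j$ be the number of expensive nodes of level $j$. The advertiser samples each of them independently with probability $\min(1,\lambda a/t_j)$.
   - (c) The advertiser extends $S_0$ from the part of the provider's sample that lies in $T$. She sends her additions and her own sample.
   - (d) The provider extends $S_0$ from her sample. It posts its additions, $\Lambda(S_0)$ and the new prices.
3. The provider sends the record of every candidate with $p_i\le\tau$.
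4. The advertiser completes $S_0$ by up to $k_0-|S_0|$ greedy steps over the shortlisted nodes whose records were sent in Step 3.

The provider's sample deals with levels whose prices are moderate. The advertiser's sample deals with levels that contain few nodes. The analysis shows that no level can remain both high and crowded.

### 5.3 Theoretical Analysis

The first lemma is a weighted form of the sample-and-prune argument [14].

**LEMMA 5.** *Fix the RR sets, $S_0$ and $1\le y\le a$. Let $A$ contain each $i\in T$ independently with probability $\pi_i$, and extend $S_0$ from $A$. With probability at least $1-(n/\varepsilon)^{2-\gamma}$, either the extension aborts or the resulting prices satisfy*
$$\sum_{i\in T:\ p_i>y\tau}\pi_i\le\frac{\lambda a}{4y}.$$

PROOF. Suppose that the extension does not abort. Let $S'$ be the seed set at the first moment when no node of $A$ has price above $y\tau$. Every addition up to that moment gained more than $y\tau$, so there were at most $K/(y\tau)\le a/y$ additions. Hence $S'$ has at most $(n+1)^{a/y}$ possible values.

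Each value of $S'$ determines the set of nodes in $T$ with price above $y\tau$, and $A$ must miss this set. If its total weight exceeds $\lambda a/(4y)$, then $A$ misses it with probability at most $(n/\varepsilon)^{-\gamma a/y}$. A union bound, together with $a/y\ge1$, proves the inequality at $S'$. Later additions only lower the prices. □

**LEMMA 6.** *With probability at least $1-\tilde O((n/\varepsilon)^{2-\gamma})$, Algorithm 1 either aborts or reaches Step 3 with no expensive node.*

PROOF. After Step 1, all prices in $T$ are at most $K\le a\tau$. Thus only levels with $2^j<a$ occur. Assume that there is no abort, and that Lemma 5 holds for every extension and every such $y=2^j$. The lemma applies in Step 2(d) because, given the state at the start of the iteration, the advertiser's sample is independent of the additions in Step 2(c).

At the start of an iteration, define
$$\Phi=\max_j\ \min\big(2^{j+1},\,t_j/a\big).$$
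Initially $\Phi\le2a$. Every expensive node is sampled by at least one of the parties with probability at least $\min(1,\lambda/\Phi)$.

If $\Phi\le\lambda$, every expensive node is sampled, and none remains expensive after the iteration.

Otherwise, let $t'_j$ be the new size of level $j$. Adding the bounds of Lemma 5 for the two extensions gives
$$t'_j\cdot\frac{\lambda}{\Phi}\le\frac{\lambda a}{2^{j+1}},\qquad\text{that is,}\qquad 2^{j+1}\cdot\frac{t'_j}{a}\le\Phi .$$
The new potential is therefore at most $\sqrt\Phi$. After $\lceil\log_2\log_2(2a)\rceil$ iterations, it is at most $2\le\lambda$. The last iteration then leaves no expensive node. □

### 5.4 Choice of $\theta$

The right number of RR sets depends on $\mathrm{OPT}$, which neither party knows. They therefore run Algorithm 1 in parallel for every power of two $\theta\le nK$. The advertiser uses the output of the run with the largest $\theta$ that does not abort. If all runs abort, she outputs the empty set.

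**THEOREM 2.** *For every IC network, shortlist, budget $k_0\le k\le n_c$, integer $1\le a\le k$ and $0<\varepsilon\le1/2$, this protocol returns a feasible set $S$ with*
$$\sigma(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$$
*with probability at least $1-\varepsilon/n$. It uses $O(\log\log(a+3))$ rounds and time polynomial in $n/\varepsilon$. In expectation, the advertiser sends $\tilde O(a)$ bits and the provider sends $\tilde O(\varepsilon^{-3}n_ck/a)$ bits.*

PROOF. First, we bound the costs. There are $O(\log(n/\varepsilon))$ runs, and each name, price or index takes $O(\log(n/\varepsilon))$ bits.

In one iteration, the advertiser samples at most $\lambda a$ nodes per level in expectation. By (8), she adds at most $a$ nodes during a run. She therefore sends $\tilde O(a)$ bits.

Each execution of Step 2(a) sends at most $\lambda\tau$ indices per candidate in expectation, and Step 3 sends at most $\tau$ per candidate. Since $\tau=O(\lambda\varepsilon^{-3}k/a)$, the bound for the provider follows. The bounds on rounds and time are immediate.

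Next, we prove the approximation guarantee. Write $M_\theta=\theta\cdot\mathrm{OPT}/n$, and let $\theta^*$ be the largest power of two with $M_{\theta^*}\le K/2$. Since $1\le\mathrm{OPT}\le n$, it is among the values used. For every $\theta\ge\theta^*$, we have $M_\theta>K/4$. By the Chernoff bound, a fixed feasible set $S'$ violates
$$\big|\Lambda(S')-\theta\sigma(S')/n\big|\le\varepsilon M_\theta/4 \tag{9}$$
with probability at most $2e^{-\varepsilon^2M_\theta/48}\le2e^{-k_0\lambda}$.

There are at most $(n+1)^{k_0}$ feasible sets. For $\gamma$ large enough, the following therefore hold together with probability at least $1-\varepsilon/n$: inequality (9) holds for all feasible sets in all runs with $\theta\ge\theta^*$, and the conclusion of Lemma 6 holds in every run. Assume this event.

By (8), an abort exhibits a feasible set that meets more than $K$ RR sets. Inequality (9) excludes this for $\theta^*$. Hence the selected run has $\theta\ge\theta^*$. In that run, Step 3 supplies the record of every node in $T$.

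Let $S^*$ be an optimal set. Each greedy step covers at least $(\Lambda(S^*)-\Lambda(S))/k_0$ new RR sets, where $S$ is the current set. By (8), at least $(1-\varepsilon)k_0$ steps are available. The final set thus satisfies
$$\Lambda(S)\ge\big(1-e^{-(1-\varepsilon)}\big)\Lambda(S^*)\ge\big(1-1/e-\varepsilon/2\big)\Lambda(S^*).$$
Applying (9) to $S$ and $S^*$ completes the proof. □

With $\varepsilon=1/20$, the protocol is 2-approximate. Dividing its parameter $a$ by a polylogarithmic factor and comparing with Theorem 1 gives the trade-off in the following form.

**COROLLARY 2.** *Fix $0<\beta<1$. Consider IC networks with $k\le n_c$ and $2n_c\le n\le k^{O(1)}$, budgets up to $k$, and a ratio $2\le\alpha\le k^{o(1)}$. If the advertiser may send $k^\beta$ bits in expectation, then the least worst-case expected number of bits sent by the provider in an $\alpha$-approximate protocol is $n_c\,k^{1-\beta\pm o(1)}$.*

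For the lower bound, networks of class 1 are padded with isolated nodes to reach size $n$.

## 6. CONCLUSION

We have determined, up to lower-order factors, the worst-case disclosure needed for prices to guide an advertiser with a private shortlist under the IC model. A static list needs $k^{1-o(1)}$ bits per candidate to keep the loss at $k^{o(1)}$. Revealing $a\le k^{1-\Omega(1)}$ bits about the shortlist reduces this by a factor of about $a$, and no amount of interaction does substantially better.

Three questions remain open. We do not know the exact trade-off for polynomial loss factors, whether $\log\log k$ rounds are necessary, or whether a similar lower bound holds in the Linear Threshold model.
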